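# Two motors globally damp almost every planar manipulator with linear joint springs, with an application to end-effector formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based control of a manipulator with undamped flexible joints fails if the passive links can vibrate while the motors stand still under constant torques. We study this question for planar, gravity-free $n$-link manipulators with a linear torsional spring at every joint. If the first two joints are actuated, we prove that no such vibration exists, at any energy and for any $n$, provided the mechanical parameters avoid a proper algebraic subset. Under an explicit tapering condition, no parameters need to be excluded. The base motor alone suffices if the passive links are tapered and have sufficiently large moments of inertia. For all these manipulators, collocated PD control is globally asymptotically stabilizing. A team of any size coupled by virtual springs also comes to rest from every initial state. It attains a reachable desired shape if its virtual end-effectors start near that shape and the virtual springs are stiff enough for the initial vibration energy.

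## 1 Introduction

A basic task for a team of manipulators is to hold the end-effectors in a prescribed shape. For fully-actuated manipulators, Wu et al. [2] achieve this with virtual springs between neighbors. Peng, Jayawardhana and Xin [1] bring underactuated agents into the team. They consider planar two-link manipulators with a torsional spring at each joint, and attach the virtual springs to the point that the end-effector would occupy if the passive spring were relaxed.

However, that design has two limitations. Firstly, a resting manipulator with one motor can only place its end-effector on a circle, so a team can generically contain at most three such agents. Secondly, the convergence proof needs the following *detectability* property: if the active joints stand still under constant torques, then so does the whole manipulator. In [1] and [3, Chapter 8], this is verified by direct computation for one passive joint. Longer manipulators with two motors would remove the first limitation, provided that detectability survives when there are many passive joints.

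The same property decides whether the global PD regulation theorem of Takegaki and Arimoto [4] extends to such manipulators. Existing extensions rely on a motor for every elastic joint [5], on a small-deflection model [6], or on damping in the unactuated coordinates [7]. In chains of oscillators with constant masses and nearest-neighbor forces, rest can be propagated from one particle to the next [8]. That argument is unavailable for a manipulator. Every link acts on every other through the inertia matrix, and the reactions of a large, possibly chaotic vibration might cancel at the motors. To our knowledge, global detectability with a fixed number of motors and arbitrarily many undamped linear springs has not been established for this model.

This paper makes three contributions. Firstly, we prove that motors at the first two joints suffice for every $n$ and for all parameters outside a proper algebraic subset (Theorem 3.1). There is no restriction on the energy or on the rest angles of the springs. Secondly, we prove that the base motor alone suffices for tapered passive links with sufficiently large moments of inertia, whatever the stiffnesses (Theorem 3.2). Thirdly, for these manipulators we obtain global PD regulation and extend the controller of [1] to teams with any number of underactuated agents. Convergence to rest is global, while convergence to the desired shape requires a reachable shape and an initial condition in a sublevel set of the energy (Theorem 3.3).

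The proofs exploit a mismatch: spring torques are linear in the angles, whereas inertial torques are trigonometric. We show that, as a result, one undetected vibration generates a family of them whose configurations fill a whole translate of a subtorus (Lemma 3.1). The algebraic step is the differential-form argument from Ax's proof of the functional Schanuel conjecture [9], whose theorem has been applied to linkage kinematics in [11]. We combine that argument with the compactness of real energy levels.

Section 2 describes the model and the problem, and Section 3 presents the main results. Sections 4 and 5 contain examples and conclusions. The detectability proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

*Notation:* Let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ and $\mathrm i=\sqrt{-1}$. A subspace $\Lambda\subset\mathbb R^n$ is *rational* if it is spanned by integer vectors. Its image $\mathbb T_\Lambda\subset\mathbb T^n$ is then a subtorus of dimension $\dim\Lambda$. Standard facts on real algebraic and semialgebraic sets are taken from [12].

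### 2.1 Manipulator Dynamics and Kinematics

Consider a serial manipulator with $n\ge2$ revolute joints in a gravity-free plane. Link $j$ has mass $m_j$, length $L_j$ and central moment of inertia $I_j$. Its center of mass lies on its axis, at distance $l_j$ from joint $j$. That joint carries a spring of stiffness $K_j$. All $5n$ parameters are positive, and there is no friction. The dynamics are

$$
M(q)\ddot q+C(q,\dot q)\dot q+Kq=u,\qquad K=\operatorname{diag}(K_1,\dots,K_n), \tag{1}
$$

where $q\in\mathbb R^n$, $M(q)$ is positive definite and $\dot M-2C$ is skew-symmetric.

**Definition 2.1.** The manipulator is *detectable from* a set of joints $\mathcal A$ if, for every constant $u\in\mathbb R^n$, each solution of (1) with $\dot q_j\equiv0$ for all $j\in\mathcal A$ is constant.

A constant torque amounts to a shift of the spring's rest angle, so the definition covers all rest shapes. Detectability is preserved when $\mathcal A$ is enlarged.

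Introduce the absolute angles $\theta_j=q_1+\dots+q_j$, written $\theta=Pq$, and the constants

$$
a_j=I_j+m_jl_j^2+L_j^2\sum_{k>j}m_k,\qquad b_j=m_jl_j+L_j\sum_{k>j}m_k,\qquad a_{jk}=a_{kj}=L_jb_k\quad(j<k). \tag{2}
$$

For constant $u$, put $\xi=P(q-K^{-1}u)$ and $\Gamma=P^{-\mathrm T}KP^{-1}$. The matrix $\Gamma$ is positive definite, and (1) becomes

$$
a_j\ddot\theta_j+\sum_{k\ne j}a_{jk}\big[\cos(\theta_j-\theta_k)\ddot\theta_k+\sin(\theta_j-\theta_k)\dot\theta_k^2\big]+(\Gamma\xi)_j=0,\qquad j=1,\dots,n. \tag{3}
$$

Note that $I_j$ enters only through $a_j$. If $\theta_1$ is constant, the first row of (3) reads

$$
L_1\ddot Y+(K_1+K_2)\xi_1-K_2\xi_2=0,\qquad Y(\theta):=\sum_{k=2}^n b_k\sin(\theta_k-\theta_1). \tag{4}
$$

We call a family of positive numbers *tapered* if, in each nonempty subfamily, one member exceeds the sum of the others. Planar vectors whose lengths form such a subfamily cannot sum to zero.

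### 2.2 Formation Graph and Problem Description

Now take $N$ such manipulators, indexed by $i$, possibly with different numbers of links. Manipulator $i$ has motors at the joints in $\mathcal A_i$ and zero input at the others. The superscripts a and u denote active and unactuated components, and vectors without the index $i$ are stacked over the team. With base position $x_i^{\rm base}$ and base orientation $\beta_i$, the end-effector is at

$$
x_i^{\rm end}=x_i^{\rm base}+\sum_jL_{i,j}\begin{bmatrix}-\sin(\theta_{i,j}+\beta_i)\\ \cos(\theta_{i,j}+\beta_i)\end{bmatrix}.
$$

Following [1], the *virtual end-effector* $\widehat x_i(q_i^{\rm a})$ is the value of $x_i^{\rm end}$ at $q_i^{\rm u}=0$.

The desired shape is specified by an undirected graph $\mathcal G$ and a reference configuration $x^*\in\mathbb R^{2N}$. Let $\mathcal S$ be the set of rotated and translated copies of $x^*$. The edge function $f_{\mathcal G}$ has one of two forms:

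- In the distance-based method, it stacks $\|x_i-x_j\|^2$ over the edges, and $(\mathcal G,x^*)$ is assumed infinitesimally rigid.
- In the displacement-based method, it stacks $x_i-x_j$, and $\mathcal G$ is assumed connected.

Put $e=f_{\mathcal G}(\widehat x)-f_{\mathcal G}(x^*)$. The set $\mathcal S_W$ of desired and reachable shapes consists of the values of $\widehat x$ that lie in $\mathcal S$ and satisfy $e=0$.

**Problem 2.1.** Find a number of motors, independent of the number of links, that makes a manipulator detectable. Then, for a team of such manipulators of any size, give a distributed controller such that $\dot q\to0$ and $x^{\rm end}\to\mathcal S_W$.

## 3 Detectability and the Distributed Formation Controller

### 3.1 Detectability from the First Joints

The main result concerns a single manipulator.

**Theorem 3.1 (two motors).** *Let $n\ge3$.*

1. *If $b_3,\dots,b_n$ are tapered, then the manipulator is detectable from $\{1,2\}$.*
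2. *Fix all parameters except $I_3,\dots,I_n$, and suppose that $b_3,\dots,b_n$ are pairwise distinct. Then the manipulator is detectable from $\{1,2\}$ for all $(I_3,\dots,I_n)$ outside the zero set of a nonzero polynomial.*
3. *There is a nonzero polynomial $Q_n$ in the $5n$ mechanical parameters such that every manipulator with $Q_n\ne0$ is detectable from $\{1,2\}$.*

**Theorem 3.2 (one motor).** *Fix the parameters $m_j,l_j,L_j$, and suppose that $b_2,\dots,b_n$ are tapered. There is $I_0>0$ such that, if $I_2,\dots,I_n\ge I_0$, then the manipulator is detectable from $\{1\}$ for every $I_1$ and all stiffnesses.*

Both proofs treat the angles $\theta$ and the deflections $\xi$ as separate variables. Let

$$
\mathcal X=\mathbb T^n\times\mathbb R^n\times\mathbb R^n\ni(\theta,\xi,v),
$$

regarded as an algebraic subset of $\mathbb R^{4n}$ through the coordinates $(\cos\theta_j,\sin\theta_j,\xi_j,v_j)$. A *polynomial* on $\mathcal X$ means a polynomial in these coordinates. The *lifted system* is

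$$
\dot\theta=v,\qquad \dot\xi=v,\qquad \dot v=\text{the acceleration determined by (3)}. \tag{5}
$$

It conserves the rest shape $\phi=\theta-\xi\in\mathbb T^n$. Its solutions are exactly those of (1) under all constant torques, with $\theta$ reduced modulo $2\pi$.

**Lemma 3.1.** *Let $\mathcal A=\{1\}$ or $\{1,2\}$, and suppose that the manipulator is not detectable from $\mathcal A$. Then there are a rational subspace $\Lambda\subset\{\lambda:\lambda_j=0\text{ for }j\in\mathcal A\}$ of dimension $r\ge1$ and a nonempty compact algebraic set $W\subset\mathcal X$, invariant under (5), with the following properties.*

- *(a) On $W$ we have $v\in\Lambda$. A polynomial that is constant along one solution in $W$ is constant on $W$.*
- *(b) The set $W$ is a smooth manifold of dimension at least $r+1$.*
- *(c) The projection $\theta(W)$ is an entire coset of $\mathbb T_\Lambda$.*

Lemma 3.1 and Theorems 3.1 and 3.2 are proved in Appendices A, B and C, respectively.

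**Corollary 3.1.** *Suppose that a manipulator is detectable from its active joints. For every set point $q^{\rm d}$ and all $k_P\ge0$, $k_D>0$, the law*

$$
u^{\rm a}=K^{\rm a}q^{\rm d}-k_P(q^{\rm a}-q^{\rm d})-k_D\dot q^{\rm a}
$$

*makes the equilibrium $(q^{\rm a},q^{\rm u},\dot q)=(q^{\rm d},0,0)$ globally asymptotically stable.*

*Proof.* Put $\tilde q=q^{\rm a}-q^{\rm d}$. The function

$$
\tfrac12\dot q^{\mathrm T}M\dot q+\tfrac12\tilde q^{\mathrm T}K^{\rm a}\tilde q+\tfrac12k_P\|\tilde q\|^2+\tfrac12(q^{\rm u})^{\mathrm T}K^{\rm u}q^{\rm u}
$$

is positive definite and proper, with derivative $-k_D\|\dot q^{\rm a}\|^2$. A solution with $\dot q^{\rm a}\equiv0$ has constant input. By detectability it is constant, so it is the unique equilibrium. LaSalle's principle [13] completes the proof. $\square$

### 3.2 The Set of Desired and Reachable Shapes

If $\mathcal A_i=\{1,2\}$, then $\widehat x_i$ ranges over the annulus centered at $x_i^{\rm base}$ with radii $|L_{i,1}-R_i|$ and $L_{i,1}+R_i$, where $R_i=\sum_{j\ge2}L_{i,j}$. For a team of such agents, $\mathcal S_W$ is nonempty whenever each $x_i^*$ lies in the corresponding annulus. For every $N$, this holds on a nonempty open set of base positions.

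**Remark 3.1.** The count in [1, Remark 3.1] shows that one motor per agent is too few for large teams. If $N'\ge4$ agents have one motor each, their base positions compatible with $\mathcal S_W\neq\emptyset$ depend on $N'+3<2N'$ parameters, and so form a null set. Thus two is the least number of motors per agent that permits teams of arbitrary size on an open set of base positions.

### 3.3 Controller Design and Stability Analysis

Let $V=\frac12\|e\|^2$, $\widehat e_i=\partial V/\partial\widehat x_i$ and $J_i=\partial\widehat x_i/\partial q_i^{\rm a}$. We use the multi-link form of the controller in [1],

$$
u_i^{\rm a}=-k_SJ_i^{\mathrm T}\widehat e_i-k_D\dot q_i^{\rm a}+K_i^{\rm a}q_i^{\rm a},\qquad k_S,k_D>0. \tag{6}
$$

Each agent needs its own active angles and velocities and the virtual end-effectors of its neighbors. No inertial parameter or passive joint measurement is used.

The last term of (6) cancels the active springs, so in closed loop $q^{\rm a}$ can be regarded as a point of a torus. Let $\mathcal Z$ be the subset of this torus on which $\widehat x\in\mathcal S_W$, and define

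$$
U=k_SV+\tfrac12\dot q^{\mathrm T}M(q)\dot q+\tfrac12(q^{\rm u})^{\mathrm T}K^{\rm u}q^{\rm u}.
$$

**Assumption 1.** Each manipulator is detectable from its active joints.

This holds for fully-actuated agents. It also holds for agents covered by Theorem 3.1 with $\mathcal A_i\supset\{1,2\}$, and for those covered by Theorem 3.2 with $1\in\mathcal A_i$.

**Theorem 3.3.** *Under Assumption 1, the controller (6) has the following properties.*

1. *From every initial state, $\dot q\to0$, $q^{\rm u}\to0$, $x^{\rm end}-\widehat x\to0$ and $\partial V/\partial q^{\rm a}\to0$.*
2. *If $\mathcal S_W\ne\emptyset$, there are $\delta>0$ and an open neighborhood $\mathcal O$ of $\mathcal Z$ such that*
$$
q^{\rm a}(0)\in\mathcal O,\quad U(0)<k_S\delta\quad\Longrightarrow\quad x^{\rm end}(t)\to\mathcal S_W .
$$
*Neither $\delta$ nor $\mathcal O$ depends on the gains, inertias or stiffnesses. In the displacement-based method, $\mathcal O$ can be the whole torus.*

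**Remark 3.2.** If $q^{\rm a}(0)\in\mathcal O$ and $V(0)<\delta$, a sufficiently large $k_S$ accommodates any given initial velocities and passive deflections. No kinematic singularities need to be excluded. The proof uses detectability only for torques that vanish at the passive joints, so the team may also contain the two-link agents of [1, Lemmas 3.1 and 3.2].

*Proof.* By skew-symmetry,

$$
\dot U=(\dot q^{\rm a})^{\mathrm T}\Big(k_S\frac{\partial V}{\partial q^{\rm a}}+u^{\rm a}-K^{\rm a}q^{\rm a}\Big)=-k_D\|\dot q^{\rm a}\|^2 .
$$

The sublevel sets of $U$ are compact. By LaSalle's principle, each solution approaches the largest invariant set on which $\dot q^{\rm a}=0$. Along a solution in that set the torques (6) are constant, so $q$ is constant by Assumption 1. The passive rows of (1) then give $q^{\rm u}=0$, and the active rows give $\partial V/\partial q^{\rm a}=0$. This proves part 1.

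In the displacement-based method, $\mathcal Z=V^{-1}(0)$. In the distance-based method, infinitesimal rigidity implies local rigidity [14], so $\mathcal Z$ is open and closed in $V^{-1}(0)$. Choose an open $\mathcal O\supset\mathcal Z$ whose closure contains no other zero of $V$, taking the whole torus in the first case.

Since $V$ is a trigonometric polynomial in $q^{\rm a}$, its critical values form a semialgebraic null subset of $\mathbb R$. They are therefore finite in number. Choose $\delta>0$ smaller than every positive critical value and every value of $V$ on the compact set $\partial\mathcal O$.

If $U(0)<k_S\delta$, then $V(t)\le U(0)/k_S<\delta$, so $q^{\rm a}$ cannot leave $\mathcal O$. Its limit points are critical points in $\overline{\mathcal O}$ with $V<\delta$. They therefore have $V=0$ and belong to $\mathcal Z$. Together with part 1, this proves part 2. $\square$

## 4 Examples

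**Case 1 (equal links).** Let $m_j=m$, $L_j=L$ and $l_j=L/2$. The numbers $b_j=mL(n-j+\frac12)$ are distinct. For every $n$ and every choice of springs, two motors therefore suffice for generic moments of inertia. For $n\le5$ the family $b_3,\dots,b_n$ is tapered, and there are no exceptions.

**Case 2 (shortening links).** Suppose that $l_j\le L_j$ for all $j$, and put $\mu_j=\sum_{k>j}m_k$. By (2), $b_j>L_j\mu_j$, while $b_k\le L_k\mu_j$ for $k>j$. Hence the $b_j$ are distinct whenever the lengths are nonincreasing. If $L_{j+1}\le L_j/2$ for all $j$, they are tapered. In that case two motors always suffice, and one suffices once the passive moments of inertia are large enough.

**Case 3 (an undetected vibration).** Exact cancellation does occur just outside the model. Take $n=4$, $b_3=b_4$, $a_3=a_4$ and $u=0$, and remove the third spring by setting $K_3=0$. Substitute $\theta_1=\theta_2=0$ and $\theta_3=-\theta_4=y$ in (3). The first two rows vanish, and the last two both reduce to

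$$
(a_3-a_{34}\cos2y)\ddot y+a_{34}\sin(2y)\,\dot y^2+2K_4y=0 .
$$

This equation has a periodic solution at every positive energy, and neither motor senses it.

## 5 Conclusion

For planar, gravity-free manipulators with undamped linear joint springs, motors at the first two joints generically detect every vibration, whatever the number of links. This yields global PD regulation and, under the reachability and initial conditions of Theorem 3.3, formation keeping for teams of any size. The polynomial $Q_n$ and the threshold $I_0$ are not computed, and no convergence rate is claimed. We have not settled whether two motors suffice for *every* manipulator, or whether the base motor suffices for a generic one.

## Appendix A. Proof of Lemma 3.1

We use the following result on Kähler differentials [10, Proposition 4]; see also [9].

> Let $F\supset\mathbb C$ be a field, let $g\in F$, and let $g_1,\dots,g_s\in F$ be nonzero. Let $\gamma_1,\dots,\gamma_s\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_h\gamma_h\,dg_h/g_h+dg=0$ in $\Omega_{F/\mathbb C}$, then every $g_h$ belongs to $\mathbb C$.

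**Step 1: a minimal invariant set.** Let $A(\theta)$ be the mass matrix in (3). System (5) conserves the proper function

$$
H=\tfrac12v^{\mathrm T}A(\theta)v+\tfrac12\xi^{\mathrm T}\Gamma\xi .
$$

Its solutions are therefore bounded, defined on $\mathbb R$ and real analytic. Its equilibria are exactly the points with $H=0$.

Let $D$ denote differentiation along (5). If $f$ is a polynomial, then $D^kf$ is a polynomial divided by a power of $\det A>0$. If $f$ vanishes on a solution, all $D^kf$ thus vanish on the real Zariski closure of that solution. By analyticity, $f$ then vanishes on every solution starting in the closure. Hence the Zariski closure of a solution is invariant.

By hypothesis, for some $E>0$ the set

$$
\{H=E,\ \ D^kv_j=0\ \text{ for all }k\ge0,\ j\in\mathcal A\}
$$

is nonempty. It is compact, algebraic and invariant. By the descending chain condition for algebraic sets, it contains a minimal nonempty invariant algebraic set $W$. By minimality, every solution in $W$ is Zariski dense in $W$.

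Let $\Lambda$ be the smallest rational subspace containing $v(W)$, and put $r=\dim\Lambda$. Then (a) holds, and $\lambda_j=0$ on $\Lambda$ for $j\in\mathcal A$. Since $W$ contains no equilibrium, $r\ge1$.

Fix $(\theta^0,\xi^0,v^0)\in W$ and put $\phi^0=\theta^0-\xi^0$. For every integer vector $\nu\perp\Lambda$, the functions $\nu\cdot\xi$ and $e^{\mathrm i\nu\cdot\theta}$ are constant along solutions in $W$, and hence on $W$. Therefore

$$
\xi(W)\subset\xi^0+\Lambda,\qquad \theta(W)\subset\theta^0+\mathbb T_\Lambda,\qquad \phi(W)\subset\phi^0+\mathbb T_\Lambda. \tag{A.1}
$$

Choose a set $\mathcal K$ of $r$ indices such that $(\lambda_j)_{j\in\mathcal K}$ are coordinates on $\Lambda$.

**Step 2: the differentials of the rest angles are independent.** Restriction to one solution embeds the coordinate ring of $W$ in the ring of analytic functions of $t$. Thus $W$ is irreducible. Its complexified function field $F$ is a field of meromorphic functions of $t$, stable under $D=d/dt$, with field of constants $\mathbb C$. Put $z_j=e^{\mathrm i\theta_j}\in F$ and

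$$
\eta_j=\cos\theta_j\,d(\sin\theta_j)-\sin\theta_j\,d(\cos\theta_j)-d\xi_j=\frac{dz_j}{\mathrm iz_j}-d\xi_j .
$$

As a smooth form on $\mathcal X$, $\eta_j$ equals $d\phi_j$. We claim that the $\eta_j$, $j\in\mathcal K$, are linearly independent over $F$ in $\Omega_{F/\mathbb C}$.

Following Ax, consider the Lie derivative $\mathcal L(f\,dg)=(Df)\,dg+f\,d(Dg)$. Since $Dz_j=\mathrm iv_jz_j$ and $D\xi_j=v_j$, we have $\mathcal L\eta_j=dv_j-dv_j=0$.

Suppose that $\sum_{j\in\mathcal K}c_j\eta_j=0$ is a nontrivial relation with the fewest nonzero terms, normalized so that one coefficient is $1$. Applying $\mathcal L$ gives the shorter relation $\sum(Dc_j)\eta_j=0$. Hence all $Dc_j=0$, that is, $c_j\in\mathbb C$.

Write $c_j=\sum_h\gamma_h\nu_{hj}$, where the $\gamma_h$ are linearly independent over $\mathbb Q$ and the $\nu_h$ are integer vectors supported on $\mathcal K$. With $g_h=\prod_jz_j^{\nu_{hj}}$, the relation becomes

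$$
\sum_h\gamma_h\frac{dg_h}{g_h}-d\Big(\mathrm i\sum_jc_j\xi_j\Big)=0 .
$$

By the quoted result, each $g_h$ is constant. Thus $\nu_h\cdot v=0$ on $W$, and minimality of $\Lambda$ gives $\nu_h\perp\Lambda$. The choice of $\mathcal K$ forces $\nu_h=0$. All $c_j$ then vanish, a contradiction.

**Step 3: $W$ is smooth and $\phi$ is a submersion.** Let $d=\dim W$, and take generators of the ideal of $W$ in $\mathbb R^{4n}$. The space $\Omega_{F/\mathbb C}$ has dimension $d$ and is the quotient of $F^{4n}$ by the span of their gradients. Their Jacobian therefore has rank $4n-d$ over $F$. By Step 2, appending the rows $\eta_j$, $j\in\mathcal K$, raises the rank to $4n-d+r$.

Choose minors witnessing these two ranks. Their product is a polynomial that does not vanish identically on $W$. By density, *every* solution in $W$ passes through a point where it is nonzero.

Such a point is nonsingular. Near it, $W$ is a smooth $d$-dimensional manifold whose tangent space is the kernel of the Jacobian [12, Section 3.3], and the $r$ forms $\eta_j$ are independent on this tangent space. Hence the map

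$$
\phi:W\longrightarrow\phi^0+\mathbb T_\Lambda \tag{A.2}
$$

is a submersion there. The flow of (5) consists of diffeomorphisms of $\mathcal X$ preserving $W$ and $\phi$, so both conclusions hold at every point of $W$.

The vector field (5) is nonzero on $W$ and tangent to the fibers of (A.2). Thus $d\ge r+1$, which proves (b).

**Step 4: every configuration in the coset occurs.** The map (A.2) is a submersion from a compact manifold to a connected one. By Ehresmann's theorem it is a surjective, locally trivial fibration. Its pullback to the contractible space $\Lambda$ is trivial. There is therefore a continuous map $w:\Lambda\to W$ with $\phi(w(\lambda))=\phi^0+\lambda$ modulo $2\pi$. It follows that

$$
\theta(w(\lambda))=\theta^0+\lambda+\zeta(\lambda),\qquad \zeta(\lambda):=\xi(w(\lambda))-\xi^0 .
$$

By (A.1) and compactness, $\zeta$ is a bounded continuous map from $\Lambda$ to $\Lambda$. Given $\lambda^*\in\Lambda$, Brouwer's theorem provides a fixed point of $\lambda\mapsto\lambda^*-\zeta(\lambda)$. At this point, $\theta(w(\lambda))=\theta^0+\lambda^*$. This proves (c). $\square$

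## Appendix B. Proof of Theorem 3.1

Suppose that the manipulator is not detectable from $\{1,2\}$, and take $W$, $\Lambda$ and $r$ from Lemma 3.1.

**Step 1: the moving links form closed polygons.** Along a solution in $W$, the quantities $\theta_1,\xi_1,\xi_2$ are constant. By (4), $\ddot Y$ is constant. Since $Y$ is bounded on $\mathbb R$, it is itself constant. By (a), $Y$ is constant on $W$, and by (c) it is constant on the whole coset $\theta(W)$. Writing $\psi_k=\theta_k-\theta_1$, we obtain at every point of $W$

$$
\sum_{k=2}^nb_k\sin(\psi_k+\lambda_k)\quad\text{is independent of }\lambda\in\Lambda. \tag{B.1}
$$

Let $\mathcal B\subset\{3,\dots,n\}$ be the nonempty set of indices $k$ for which the linear form $\lambda_k$ is not zero on $\Lambda$. Partition $\mathcal B$ into classes of indices whose forms agree up to sign. In a class $\mathcal C$, write $\lambda_k=\varepsilon_k\chi_{\mathcal C}(\lambda)$ with $\varepsilon_k=\pm1$. The forms $\chi_{\mathcal C}$ span the dual of $\Lambda$, so there are at least $r$ classes.

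The class $\mathcal C$ contributes to (B.1) the term

$$
\operatorname{Im}\Big(e^{\mathrm i\chi_{\mathcal C}(\lambda)}\sum_{k\in\mathcal C}\varepsilon_kb_ke^{\mathrm i\varepsilon_k\psi_k}\Big).
$$

The functions $1$ and $e^{\pm\mathrm i\chi_{\mathcal C}}$ are distinct characters of $\Lambda$, and hence are linearly independent. Consequently,

$$
\sum_{k\in\mathcal C}\varepsilon_kb_ke^{\mathrm i\varepsilon_k\psi_k}=0\qquad\text{on }W,\text{ for every class }\mathcal C. \tag{B.2}
$$

This is impossible for a tapered family, which proves part 1.

**Step 2: each polygon removes two dimensions.** From now on, fix all parameters except $I_3,\dots,I_n$, with $b_3,\dots,b_n$ distinct. Then (B.2) forces $|\mathcal C|\ge3$.

As a map $\mathbb T^{\mathcal C}\to\mathbb C$, the left side of (B.2) has real rank two unless all its terms are collinear. The collinear configurations form finitely many circles. Its zero set therefore has dimension at most $|\mathcal C|-2$. Hence the algebraic set $Z_\Lambda\subset\mathbb T^{\mathcal B}$ defined by all the equations (B.2) satisfies

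$$
\dim Z_\Lambda\le|\mathcal B|-2r. \tag{B.3}
$$

**Step 3: the motion determines the inertias.** The links outside $\mathcal B$ are at rest on $W$. Differentiating row $j\in\mathcal B$ of (3) gives

$$
a_j\ddot v_j+\sum_{k\in\mathcal B\setminus\{j\}}a_{jk}\frac{d}{dt}\big[\cos(\psi_j-\psi_k)\dot v_k+\sin(\psi_j-\psi_k)v_k^2\big]+(\Gamma v)_j=0. \tag{B.4}
$$

Regard $v,\dot v,\ddot v$ as independent variables in $\Lambda$, and define

$$
X_\Lambda=\big\{(\psi_{\mathcal B},v,\dot v,\ddot v)\in Z_\Lambda\times\Lambda^3:\ \ddot v_j\ne0\text{ for all }j\in\mathcal B\big\}.
$$

By (B.3), $\dim X_\Lambda\le|\mathcal B|+r$. Solving (B.4) for the $a_j$ defines a continuous semialgebraic map $\Phi_\Lambda:X_\Lambda\to\mathbb R^{\mathcal B}$. Neither $X_\Lambda$ nor $\Phi_\Lambda$ depends on the moments of inertia.

We claim that the fiber of $\Phi_\Lambda$ over the actual vector $(a_j)_{j\in\mathcal B}$ has dimension at least $r+1$. Let $W'$ be the open subset of $W$ on which $D^2v_j\ne0$ for all $j\in\mathcal B$.

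For $j\in\mathcal B$, the angle $\theta_j$ is nonconstant on $W$ by (c), and so it is nonconstant along each solution by (a). Then $\xi_j(t)$ is bounded and nonconstant, so its third derivative $D^2v_j$ is not identically zero. By analyticity, $W'\ne\emptyset$. By (b), $\dim W'\ge r+1$.

The semialgebraic map $(\psi_{\mathcal B},v,Dv,D^2v)$ sends $W'$ into the fiber in question. It is injective: the angles outside $\mathcal B$ are constant on $W$, and $(\theta,v,Dv)$ determines $\xi$ through (3). This proves the claim.

By Hardt's triviality theorem [12, Theorem 9.3.2], the values of $\Phi_\Lambda$ whose fibers have dimension at least $r+1$ form a semialgebraic set of dimension at most

$$
\dim X_\Lambda-(r+1)\le|\mathcal B|-1 .
$$

This is a null subset of $\mathbb R^{\mathcal B}$. There are only countably many rational subspaces $\Lambda$, and each difference $a_j-I_j$ is fixed. Hence the vectors $(I_3,\dots,I_n)$ for which detectability fails form a null set.

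**Step 4: the exceptions lie in a proper algebraic set.** The numerators of the functions $D^kv_1$ and $D^kv_2$, $k\ge0$, are polynomials in the state and the mechanical parameters. By Hilbert's basis theorem, finitely many of them define their common zero set. Detectability fails exactly when this zero set contains a state with $(\xi,v)\ne0$. By the Tarski–Seidenberg theorem, the parameters for which it fails form a semialgebraic set.

A semialgebraic null set lies in the zero set of a nonzero polynomial, so Step 3 gives part 2. Finally, the parameters for which two of $b_3,\dots,b_n$ coincide form a null set. By Fubini's theorem and Step 3, the whole exceptional set in $(0,\infty)^{5n}$ is null. Since it is semialgebraic, part 3 follows. $\square$

## Appendix C. Proof of Theorem 3.2

Suppose that the theorem fails. Then there is a sequence of manipulators, indexed by $h=1,2,\dots$, with the given $m_j,l_j,L_j$ and with $\min_{j\ge2}a_j\to\infty$, none of which is detectable from $\{1\}$. We suppress the index $h$ where possible.

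**Step 1: arbitrarily fast complex solutions.** Apply Lemma 3.1 to the $h$-th manipulator. Since $\dim W>\dim\theta(W)$, the projection $\theta$ has an infinite fiber over some point, which we represent by $\theta^*\in[0,2\pi]^n$.

For a point of this fiber, put $\sigma_j=-(\Gamma\xi)_j/a_j$ for $j\ge2$. The solution through it has $\theta_1\equiv\theta_1^*$, $\theta(0)=\theta^*$ and $\dot\theta_j(0)=v_j$. For $j\ge2$ it satisfies

$$
\ddot\theta_j+\sum_{k\ge2,\,k\ne j}\frac{a_{jk}}{a_j}\big[\cos(\theta_j-\theta_k)\ddot\theta_k+\sin(\theta_j-\theta_k)\dot\theta_k^2\big]+\frac{(\Gamma(\theta-\theta^*))_j}{a_j}=\sigma_j. \tag{C.1}
$$

Differentiating (4) shows that it also satisfies

$$
L_1\frac{d^3}{dt^3}Y(\theta)=K_2\dot\theta_2. \tag{C.2}
$$

Now keep $\theta^*$ fixed and allow the data $(v_j,\sigma_j)_{j\ge2}$ to be complex. The mass matrix of (C.1) is invertible at the real point $\theta^*$. Thus (C.1) has a unique holomorphic solution near $t=0$, and its Taylor coefficients are polynomials in $(v,\sigma)$. The data for which this solution satisfies (C.2) form a complex algebraic set $\Sigma\subset\mathbb C^{2n-2}$.

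The fiber of $W$ over $\theta^*$ injects into $\Sigma$. Indeed, $\xi_1$ is constant on $W$, and the principal submatrix $(\Gamma_{jk})_{j,k\ge2}$ is invertible, so $\sigma$ determines $\xi$. Hence $\Sigma$ is infinite. An infinite complex affine algebraic set is unbounded, so we can choose $(v,\sigma)\in\Sigma$ with

$$
\rho:=\max\big(\|v\|,\|\sigma\|^{1/2}\big),\qquad \rho^2\ge h\,(\|\Gamma\|+K_2).
$$

**Step 2: the limit of decoupled rotors.** The rescaled solution $\theta(t/\rho)$ satisfies (C.1) and (C.2) with $(v,\sigma,\Gamma,K_2)$ replaced by

$$
(v/\rho,\ \sigma/\rho^2,\ \Gamma/\rho^2,\ K_2/\rho^2).
$$

Pass to a subsequence along which $\theta^*\to\theta^\infty\in\mathbb R^n$ and $(v/\rho,\sigma/\rho^2)\to(v^\infty,\sigma^\infty)\ne0$. The coefficients $a_{jk}/a_j$, $\Gamma/(a_j\rho^2)$ and $K_2/\rho^2$ tend to zero. Each Taylor coefficient of the rescaled solution therefore converges to the corresponding coefficient of

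$$
\theta_j^\infty+p_j(t),\qquad p_j(t)=v_j^\infty t+\tfrac12\sigma_j^\infty t^2,\qquad j\ge2 .
$$

Put $\psi_k=\theta_k^\infty-\theta_1^\infty\in\mathbb R$. Passing to the limit in each Taylor coefficient of (C.2) shows that

$$
\sum_{k=2}^nb_k\sin\big(\psi_k+p_k(t)\big)
$$

is a polynomial in $t$.

Choose a nonzero polynomial $p$ among the $p_k$. Let $\mathcal C$ be the set of indices with $p_k=\varepsilon_kp$ for some $\varepsilon_k=\pm1$. Exponentials of distinct polynomials that vanish at $0$ are linearly independent over $\mathbb C[t]$. The coefficient of $e^{\mathrm ip(t)}$ in the sum above must therefore vanish, which gives

$$
\sum_{k\in\mathcal C}\varepsilon_kb_ke^{\mathrm i\varepsilon_k\psi_k}=0 .
$$

Since the $\psi_k$ are real, the terms have moduli $b_k$. This contradicts the assumption that $b_2,\dots,b_n$ are tapered. $\square$
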